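\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\En}{\mathbb{E}_n}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\op}{\mathrm{op}}

\title{A local order condition for sieve and quasi-Bayesian estimation of nonparametric instrumental variables models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
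Sieve methods for the nonparametric instrumental variables model use $k$ functions of the regressor and $l\ge k$ functions of the instrument. Their theory takes $l=k$, or $l/k$ bounded, and obtains minimax rates under high-level conditions. We show that there is a critical value $\rho_*\ge1$ of the ratio $l/k$, determined by where the joint density of the regressor and the instrument fails to be smooth. Below $\rho_*$, neither the quasi-posterior under a flat prior nor two-stage least squares attains a polynomial rate, however $k$ is selected. This holds for general densities and for spline, wavelet, cosine and polynomial sieves. For densities with a kink along a monotone curve, which give mildly ill-posed problems, we compute $\rho_*$ and prove that it is sharp for splines: above it, both procedures attain the minimax rate. With a truncated Laplace first-stage error, every nonlinear diffeomorphism of the unit interval as first stage makes the choice $l=k$ inconsistent for uniform splines and wavelets. No fixed ratio works for all such models, whereas a slowly diverging ratio does.
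\end{abstract}

\section{Introduction}

\subsection{Overview}

We observe $n$ independent copies of $(Y,X,W)$, where the regressor $X$ and the instrument $W$ take values in $[0,1]$ and
\begin{equation}\label{model}
Y=g_0(X)+U,\qquad \E[U\mid W]=0 .
\end{equation}
This is the nonparametric instrumental variables (NPIV) model. If $f$ is the joint density of $(X,W)$, then $g_0$ solves an equation of the first kind with the unknown operator
\[
(Kg)(w)=\int_0^1 g(x)f(x,w)\,dx .
\]
Our main interest is in the mildly ill-posed case, where $K$ smooths by a finite number $r$ of derivatives. A function of smoothness $s$ can then be estimated at the rate $n^{-s/(2r+2s+1)}$ \cite{HH05,CR11}.

Sieve methods replace (\ref{model}) by a linear model with $k$ regressors and $l$ instruments, which are basis functions of $X$ and of $W$. Minimizing the resulting quadratic criterion gives the sieve two-stage least squares (2SLS) estimator. Exponentiating it and multiplying by a prior gives the quasi-posterior of Kato \cite{K13}. In both procedures the dimension $k$ supplies the regularization.

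Little attention has been paid to $l$. Kato takes $l=k$, proves that the quasi-posterior contracts at the minimax rate, and remarks that nothing obvious is to be gained in theory from two different resolution levels. The frequentist theory allows $k\le l\le Ck$ \cite{CC18,CCK25}. All these results rest on a lower bound for the smallest singular value $\tau_k$ of the $l\times k$ matrix that represents $K$. That bound is usually read as a description of the ill-posedness of $K$. We ask for which densities it is true, and what happens when it is false.

The answer is that the classical order condition, which asks for as many instruments as regressors, has to hold \emph{locally}. The regressors supported in a set $A$ receive almost no information from instruments supported where $f$ is smooth over $A$. They must therefore not outnumber the remaining instruments. This leads to a critical ratio $\rho_*\in[1,\infty]$, defined in (\ref{rho}), and to three results.

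First, if $\limsup l/k<\rho_*$, then $\tau_k$ decays faster than every power of $k$, however mild the ill-posedness of $K$. Both procedures stay at a fixed distance from $g_0$ at all polynomially large dimensions simultaneously (Theorem~\ref{thm1}). Hence no rule for choosing $k$ gives a polynomial rate, unless $g_0$ is approximated by the sieve faster than polynomially.

Second, slowly growing dimensions typically fail too, so that the procedures are inconsistent. For designs such as those with Laplace first-stage errors, we prove this for every $g_0$ outside the sieve spaces (Corollary~\ref{cor1}). For a wider class of mildly ill-posed designs, we prove it for almost every $g_0$ (Theorem~\ref{thm2}).

Third, the threshold is sharp. Suppose that $f$ has a kink along a monotone curve $x=\mu(w)$. For splines with equally spaced knots, $\rho_*=\max|\mu'|$. If $\liminf l/k>\rho_*$, the high-level conditions hold and both procedures attain the minimax rate (Theorem~\ref{thm3}). The choice $l\sim k\log k$ attains this rate in all such designs, for splines and wavelets, with no logarithmic loss.

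When $\mu$ maps $[0,1]$ onto itself, $\max|\mu'|>1$ unless $\mu(w)=w$ or $\mu(w)=1-w$. Thus the choice $l=k$ can succeed for only two first stages.

\subsection{Literature review and contributions}

Sieve estimation of (\ref{model}) was developed in \cite{NP03,BCK07,CR11,H11,CP12}, largely with a smoothness constraint or a penalty added to the criterion. Quasi-posteriors on sieves were introduced in \cite{LJ11}. The works closest to ours regularize by dimension alone. Kato \cite{K13} assumes the lower bound on $\tau_k$ directly, in his Assumption~4. Chen and Christensen \cite{CC18} obtain optimal sup-norm rates for sieve 2SLS, and Chen, Christensen and Kankanala \cite{CCK25} add a data-driven dimension and confidence bands. They work under the high-level condition that projecting on the instrument space loses a negligible part of the image of the sieve; see also \cite{MMWKG25}. Footnote~7 of \cite{CC18} summarizes simulations suggesting that $l>k$ helps, but that the value of $l$ otherwise matters little.

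Our results do not contradict these theorems. They show that the hypotheses impose a geometric restriction on $f$, that simple and well-identified models violate it, and that the conclusions then fail. To our knowledge, no threshold for $l/k$ has been established in the NPIV model before. The negative results do not apply to estimators constrained to a smoothness ball, to Tikhonov regularization \cite{HH05}, or to the Gaussian process quasi-posteriors of \cite{WZRZ21,Ka25}, all of which have another source of regularization.

Several ideas come from elsewhere. The counting argument is the easy half of Hall's marriage theorem \cite{Ha35}, and is close in spirit to Landau's density conditions for sampling \cite{La67}. A critical oversampling ratio, below which reconstruction is unstable, was found by Adcock, Hansen and Poon \cite{AHP14} for the recovery of wavelet coefficients from Fourier samples. Our sufficiency proof uses the Schoenberg--Whitney theorem, as Aldroubi and Gr\"ochenig \cite{AG00} did for sampling in spline spaces. Seidman \cite{Se80} constructed ill-posed problems in which least squares projection diverges; see also \cite{ST06}. Finally, Phillips \cite{Ph89} described 2SLS under rank deficiency in fixed dimension. In our setting the model is identified, and the deficiency is created by the discretization.

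\subsection{Organization and notation}

Section~\ref{sec2} explains the mechanism in one example. Section~\ref{sec3} states the general theorems, and Section~\ref{sec4} applies them to specific sieves and designs. The proofs are in Section~\ref{sec5}. Section~\ref{sec6} describes what remains open.

\emph{Notation}: $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ are the norm and inner product of $L_2[0,1]$, and $H^s$ is the Sobolev space on $[0,1]$. The Euclidean norm is $|\cdot|$. The operator and Frobenius norms are $\|\cdot\|_{\op}$ and $\|\cdot\|_F$, and a superscript $+$ marks the Moore--Penrose inverse. The sample is $\D_n$ and the sample average is $\En$. We write $\bY$, $h(\bX)$ and $v(\bW)$ for the vectors in $\R^n$ with entries $Y_i$, $h(X_i)$ and $v(W_i)$. Positive constants $c,C$ do not depend on $n$ or $k$ and may change from line to line. The relation $a\lesssim b$ means $a\le Cb$, and $a\sim b$ means $a\lesssim b\lesssim a$.

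\section{The order condition: Informal discussion}\label{sec2}

Consider the density
\[
f(x,w)\propto e^{-|x-\mu(w)|},\qquad \mu(w)=(w+w^2)/2 .
\]
It is Lipschitz and bounded away from zero. Up to a constant and a change of variable, $K$ is inverted by the differential operator $1-d^2/dx^2$. So $g_0$ is identified and $r=2$.

Let $k=l$ be a multiple of $8$, and take as regressors and instruments the indicators of $k$ equal cells. There are $5k/8$ regressors supported in $A=[3/8,1]$. Since $\mu(1/2)=3/8$, the density is proportional to $e^{-x}e^{\mu(w)}$ on $A\times[0,1/2]$. All the instruments supported in $[0,1/2]$ therefore give a single equation for these regressors, and the other instruments give $k/2$ more. The population moment matrix has a null space of dimension at least $k/8-1$. It is singular already for $k=16$.

The sample matrix may be invertible, but on this null space it consists of noise. That noise gives the quasi-likelihood a curvature of order at most $k$ in most of the null directions. Each such direction carries a variance of order at least $1/k$, and their number is proportional to $k$. The total error is thus of order at least one, for every sample size.

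The trouble arises where $\mu'>1$, because the first stage stretches the instrument cells until they are wider than the regressor cells. It disappears when $l/k$ exceeds $\max\mu'=3/2$. If $f$ is smooth away from the curve but does not factorize there, the zero singular values are replaced by extremely small ones.

\section{Main results}\label{sec3}

\subsection{Posterior construction}

Let $k$ range over an infinite set of positive integers. Let $V_k$ and $V_k'$ be nonrandom spaces of bounded functions on $[0,1]$, of dimensions $k$ and $l_k\ge k$. Write $P_k$ and $P_k'$ for the orthogonal projections of $L_2[0,1]$ onto them, and put
\[
\tau_k=\min\{\|P_k'Kh\|: h\in V_k,\ \|h\|=1\}.
\]
Let $\hat P$ be the orthogonal projection of $\R^n$ onto $\{v(\bW):v\in V_k'\}$. The criterion is
\[
Q_{n,k}(g)=|\hat P(\bY-g(\bX))|^2 .
\]
The sieve 2SLS estimator $\hat g_k$ is its minimizer over $V_k$. If the minimizer is not unique, the minimizers form an unbounded set, and we then put $\|\hat g_k-g_0\|=\infty$. Given a prior density $\pi_k$ on the Euclidean space $(V_k,\|\cdot\|)$, the quasi-posterior is
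\[
\Pi_{n,k}(dg\mid\D_n)\propto \exp\{-Q_{n,k}(g)/2\}\,\pi_k(g)\,dg .
\]
When $V_k=V_k'$ is a wavelet space, these are the quasi-posterior and the sieve measure of ill-posedness of \cite{K13}.

We say that the dimension $k$ \emph{fails at radius} $\zeta$ if both
\begin{equation}\label{fail}
\|\hat g_k-g_0\|>\zeta
\qquad\text{and}\qquad
\Pi_{n,k}(\|g-g_0\|\le\zeta\mid\D_n)\le2^{-k}.
\end{equation}

\subsection{Basic assumptions}

Throughout, $C_1>1$ is a fixed constant, and $f_X,f_W$ are the marginals of $f$.

\begin{assumption}\label{A1}
(i) $f_X\le C_1$ and $C_1^{-1}\le f_W\le C_1$. (ii) $g_0\in L_2[0,1]$ and $\E[U^2\mid W]\le C_1$. (iii) Given $(X,W)$, the variable $Y$ has a density bounded by $C_1$.
\end{assumption}

Part (i) makes $K$ bounded on $L_2[0,1]$. Part (iii) is used only in the negative results on $\hat g_k$.

We next describe how a sieve spreads its dimensions over the interval. A set is \emph{elementary} if it is a finite, possibly empty, union of nondegenerate closed intervals contained in $(0,1)$. For a density $p$ we write $p(A)=\int_Ap$.

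\begin{definition}\label{def1}
Let $p$ be a probability density that is positive and continuous on $(0,1)$. A sequence of spaces $V$, with dimensions $d\to\infty$, has \emph{profile} $p$ if the following holds for every elementary $A$ and every $\epsilon>0$. For large $d$ there are subspaces $V(A)\subset V$, of dimension at least $(p(A)-\epsilon)d$, such that
\begin{equation}\label{profile}
\sup_A|h|\le C\sqrt d\,\|h\|,\qquad \sup_{A^c}|h|\le Ce^{-cd}\|h\|\qquad\text{for all }h\in V(A).
\end{equation}
The constants may depend on $A$ and $\epsilon$. The sequence is \emph{local} if the functions in $V(A)$ can be taken to vanish off $A$.
\end{definition}

\begin{assumption}\label{A2}
The spaces $V_k$ have a profile $p$, and the spaces $V_k'$ have a profile $q$.
\end{assumption}

Proposition~\ref{prop1} verifies this for the usual sieves. By \emph{splines of order $m$ with knot density $p$} we mean piecewise polynomials of degree less than $m$, with simple knots that cut $[0,1]$ into cells of equal $p$-measure. Here $p$ is positive and continuous on $[0,1]$. This covers equally spaced knots and knots at population quantiles. By \emph{wavelets} we mean the multiresolution spaces of \cite{CDV93}, with $C^1$ generators.

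\begin{assumption}\label{A3}
There is $R>0$ such that, for all large $k$,
\[
\pi_k(g)\ge e^{-C_1k^2}\qquad\text{and}\qquad \pi_k(g)\le e^{C_1k}\pi_k(\tilde g)
\]
whenever $g,\tilde g\in V_k$ are within distance $R$ of $P_kg_0$.
\end{assumption}

We call such priors flat. The product priors and the isotropic priors of \cite[Section~4]{K13} are flat. The simplest case is that of independent standard normal coefficients in an orthonormal basis.

Call $A\times B$ a \emph{smooth rectangle} if $A$ and $B$ are elementary and, for every $t$, the derivative $\partial_x^tf$ exists and is bounded on $A\times B$. Call it \emph{degenerate} if, in addition, $f$ is equal on $A\times B$ to a finite sum of products $a_i(x)b_i(w)$ of bounded functions. The \emph{critical ratio} is
\begin{equation}\label{rho}
\rho_*=\sup\Bigl\{\frac{p(A)}{1-q(B)}:\ A\times B\text{ is a smooth rectangle}\Bigr\}.
\end{equation}
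Taking $B=\emptyset$ gives $\rho_*\ge1$, which corresponds to the classical order condition. We say that a smooth rectangle is \emph{deficient} if
\[
\limsup_{k\to\infty}\frac{l_k}{k}<\frac{p(A)}{1-q(B)} .
\]
A deficient rectangle exists if and only if $\limsup l_k/k<\rho_*$.

The last assumption is needed only for the converse result. It says that the derivative of order $r-1$ of $f$ jumps across a monotone curve. We read $t_+^0$ as $1(t>0)$.

\begin{assumption}\label{A4}
The operator $K$ is injective and, for an integer $r\ge1$,
\[
f(x,w)=f_0(x,w)+f_1(x,w)\,(w-\nu(x))_+^{r-1}.
\]
Here $f_0,f_1\in C^\infty([0,1]^2)$, the map $\nu:[0,1]\to[0,1]$ is $C^\infty$, and neither $\nu'(x)$ nor $f_1(x,\nu(x))$ vanishes on $[0,1]$.
\end{assumption}

The first stage $\mu$ of the Introduction is $\nu^{-1}$. Proposition~\ref{prop2} shows that under Assumption~\ref{A4}
\begin{equation}\label{rhokink}
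\rho_*=\sup_{0<x<1}\frac{p(x)}{q(\nu(x))\,|\nu'(x)|}.
\end{equation}

\subsection{Main results: General theorems}

Put $\bar k_n=n/(\log n)^2$.

\begin{theorem}\label{thm1}
Let Assumptions \ref{A1}--\ref{A3} hold, and let $\limsup l_k/k<\rho_*$. Then there is $\zeta>0$ with the following properties.
\begin{enumerate}
\item[(i)] We have $\tau_k=O(k^{-t})$ for every $t$. For every $\delta>0$,
\[
\Prob\{\text{every $k$ with $n^\delta\le k\le\bar k_n$ fails at radius }\zeta\}\to1 .
\]
\item[(ii)] Suppose that both sieves are local and that some deficient rectangle is degenerate. Then $\tau_k=0$ for all large $k$. For every sequence $\underline k_n\to\infty$,
\[
\Prob\{\text{every $k\ge\underline k_n$ fails at radius }\zeta\}\to1 .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
See Section~\ref{sec51}.
\end{proof}

At the dimensions not covered by the theorem, the error is at least the approximation error. This gives a statement about every way of choosing $k$.

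\begin{corollary}\label{cor1}
Under the hypotheses of Theorem~\ref{thm1},
\begin{equation}\label{norate}
\Prob\Bigl\{\min_{k\le\bar k_n}\|\hat g_k-g_0\|\le\varepsilon_n\Bigr\}\to0,
\qquad
\max_{k\le\bar k_n}\Pi_{n,k}(\|g-g_0\|\le\varepsilon_n\mid\D_n)\stackrel{P}{\to}0
\end{equation}
in each of the following cases:
\begin{enumerate}
\item[(i)] $\|g_0-P_kg_0\|\gtrsim k^{-a}$ for some $a>0$, and $\varepsilon_n=n^{-\delta}$ for any $\delta>0$;
\item[(ii)] the hypotheses of Theorem~\ref{thm1}(ii) hold, $g_0$ belongs to no $V_k$, and $\varepsilon_n$ is any sequence tending to zero.
\end{enumerate}
\end{corollary}

\begin{proof}
A dimension with $\|g_0-P_kg_0\|>\varepsilon_n$ contributes nothing to (\ref{norate}). All other dimensions are eventually larger than $n^{\delta/(2a)}$ in case (i), and larger than some $\underline k_n\to\infty$ in case (ii). Apply Theorem~\ref{thm1}.
\end{proof}

Since (\ref{norate}) is simultaneous in $k$, it covers cross-validation, Lepski's method and an oracle who knows $g_0$. It also covers priors on $k$, which produce mixtures of the $\Pi_{n,k}$. For splines of order $m$, the condition on $g_0$ in (i) holds for every $C^m$ function other than a polynomial of degree less than $m$. In case (ii) the procedures are inconsistent.

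Inconsistency does not depend on degeneracy or on locality. To state this, fix $\bar g\in L_2[0,1]$ and $\gamma>1/2$, and let $\Gamma$ be the law of
\[
\bar g+\sum_{i\ge0}(1+i)^{-\gamma}\xi_i e_i .
\]
Here $(e_i)$ is the orthonormal cosine basis, and the $\xi_i$ are i.i.d.\ centered normal with any positive variance. If $\bar g\in H^s$ and $\gamma>s+1/2$, then $\Gamma$ is carried by $H^s$.

\begin{theorem}\label{thm2}
Let Assumptions \ref{A1}(i) and \ref{A2} hold, and let $\limsup l_k/k<\rho_*$. Suppose that there is $a_0>0$ such that, for all large $k$ and all $v\in V_k'$,
\begin{equation}\label{M}
\|K^*v\|\ge k^{-a_0}\|v\|,\qquad \|K^*v\|_{H^1}+\|v\|_\infty\le k^{a_0}\|v\| .
\end{equation}
Then, for $\Gamma$-almost every $g_0$, and for all error distributions and priors satisfying Assumptions \ref{A1} and \ref{A3},
\[
\lim_{\zeta\downarrow0}\ \limsup_{n\to\infty}\ \Prob\{\text{every $k\le\bar k_n$ fails at radius }\zeta\}=1 .
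\]
In particular, no data-driven choice of $k\le\bar k_n$ makes either procedure consistent at $g_0$.
\end{theorem}

\begin{proof}
See Section~\ref{sec52}.
\end{proof}

\begin{remark}\label{remM}
Condition (\ref{M}) says that the adjoint problem is mildly ill-posed. By Lemma~\ref{lem3}, it holds under Assumption~\ref{A4} if $\nu$ is onto, $K^*$ is injective, and $\|v\|_{H^1}\lesssim k^2\|v\|$ on $V_k'$. When $l_k\lesssim k$, the last inequality holds for continuous splines, wavelets, cosines and polynomials.
\end{remark}

We now turn to ratios above the critical value.

\begin{theorem}\label{thm3}
Let Assumptions \ref{A1}(i)--(ii), \ref{A3} and \ref{A4} hold, and let $g_0\in H^s$ with $s>1/2$. Suppose that either
\begin{enumerate}
\item[(a)] $V_k$ and $V_k'$ are spline spaces with knot densities $p$ and $q$ and orders at least $\max(r,s,2)$, and $\liminf l_k/k>\rho_*$; or
\item[(b)] they are wavelet spaces of regularity greater than $\max(r,s)$, and $l_k/k\to\infty$.
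\end{enumerate}
Then, for all large $k$ and all $g\in L_2[0,1]$,
\begin{equation}\label{highlevel}
\tau_k\ge ck^{-r},\qquad \|K(g-P_kg)\|\le Ck^{-r}\|g-P_kg\| .
\end{equation}
Suppose in addition that $l_k\lesssim k\log k$, and take $k=k_n\sim n^{1/(2r+2s+1)}$. With $\varepsilon_n=n^{-s/(2r+2s+1)}$, we have, for every $M_n\to\infty$,
\[
\|\hat g_{k}-g_0\|=O_P(\varepsilon_n),\qquad
\Pi_{n,k}(\|g-g_0\|>M_n\varepsilon_n\mid\D_n)\stackrel{P}{\to}0 .
\]
\end{theorem}

\begin{proof}
See Section~\ref{sec53}.
\end{proof}

The inequalities (\ref{highlevel}) give the ill-posedness and stability conditions of \cite[Assumption~4]{K13}, with $l_k$ instruments in place of $k$. Here they are derived from conditions on the density.

\begin{remark}
The rate $\varepsilon_n$ is optimal for each density in Assumption~\ref{A4}, even if the density is known. The argument is that of \cite{CR11}. Let $Y=\E[g(X)\mid W]+\xi$ with an independent $\xi\sim N(0,1)$. Take $N\sim n^{1/(2r+2s+1)}$, a nonzero $\chi\in C_c^\infty(0,1)$, and $h_i(x)=cN^{-s}\chi^{(r)}(Nx-i)$ for $0\le i<N$. The functions $\sum_i\pm h_i$ lie in the unit ball of $H^s$ if $c$ is small. Since $K^*$ maps $L_2$ boundedly into $H^r$ (Lemma~\ref{lem3}), integration by parts gives $\|Kh_i\|^2\lesssim N^{-2r-2s-1}\sim1/n$. Neighboring hypotheses therefore have bounded Kullback--Leibler divergence. Assouad's lemma gives a mean squared error of order at least $N^{-2s}$.
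\end{remark}

\section{Sieves and designs: Examples}\label{sec4}

\begin{proposition}\label{prop1}
Splines with knot density $p$ are local with profile $p$, and wavelets are local with the uniform profile. The cosine sieve has the uniform profile. Algebraic polynomials have the profile $\pi^{-1}\{x(1-x)\}^{-1/2}$.
\end{proposition}

\begin{proof}
See Section~\ref{sec54}.
\end{proof}

Let $\Sigma$ be the closed set of points of $[0,1]^2$ that have no neighborhood in the square on which $f$ is $C^\infty$.

\begin{proposition}\label{prop2}
(i) If no probability measure on $\Sigma$ has marginal densities $p$ and $q$, then $\rho_*>1$. (ii) Under Assumption~\ref{A4}, the critical ratio is given by (\ref{rhokink}).
\end{proposition}

\begin{proof}
See Section~\ref{sec54}.
\end{proof}

By part (i) and Theorem~\ref{thm1}, the bound $\tau_k\gtrsim k^{-r}$ with a common wavelet space is possible only if the singular set of $f$ supports a copula. The diagonal does so, which is the situation of a self-adjoint convolution operator. A monotone curve other than the two diagonals does not.

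\begin{example}[Truncated location models]
Let $\mu$ be a smooth diffeomorphism of $[0,1]$, let $b$ be smooth and positive, and let
\[
f(x,w)=b(w)\,\phi(x-\mu(w)).
\]
Given $W$, the regressor is distributed as $\mu(W)$ plus an error with density $\phi$, truncated to $[0,1]$. Suppose that $\phi$ and its Fourier transform are positive. Suppose also that $\phi$ is $C^\infty$ on each closed half-line, and that its first discontinuous derivative has order $r-1$. The Laplace density and the density $(1+|t|)^{-3}$ qualify with $r=2$. A sum of $j$ independent standard Laplace variables gives $r=2j$.

Positivity of the Fourier transform implies $\iint h(x)h(y)\phi(x-y)\,dx\,dy>0$ for $h\ne0$. Hence $K$ and $K^*$ are injective, and Assumption~\ref{A4} holds with $\nu=\mu^{-1}$. For equally spaced splines of sufficiently high order, we obtain a dichotomy at $\rho_*=\max|\mu'|$:
\begin{itemize}
\item If $l_k/k\to\rho\in(\rho_*,\infty)$, both procedures attain the minimax rate.
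\item If $l_k/k\to\rho<\rho_*$, both are inconsistent for $\Gamma$-almost every $g_0$, however $k\le\bar k_n$ is chosen.
\end{itemize}
The second statement also holds for wavelets and cosines. For Laplace errors and their sums, the rectangles that avoid the curve are degenerate. With splines or wavelets, the inconsistency then holds for every $g_0$ outside the sieve spaces. Since $\max|\mu'|$ can be arbitrarily large, every fixed ratio fails for some $\mu$.
\end{example}

\begin{example}[Rank-transformed additive models]
One might hope that transforming both variables to uniform marginals aligns the two sieves. Let $X^*=Z+V$, where $Z$ is a strictly increasing function of the original instrument and $V$ is independent of $Z$. Let the density $f_Z$ be positive with bounded derivatives of all orders, and let $f_V$ be $C^\infty$ away from zero. Put $X=F_{X^*}(X^*)$ and $W=F_Z(Z)$, and use uniform profiles.

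In the open square, $f$ is smooth off the graph of $\nu=F_Z\circ F_{X^*}^{-1}$. Taking for $A$ a short interval and for $B$ almost all of the complement of $\nu(A)$, we get
\[
\rho_*\ge\sup_{t\in\R}\frac{f_{X^*}(t)}{f_Z(t)}>1 .
\]
The last inequality holds because $Z+V$ and $Z$ cannot have the same law. So the choice $l_k=k$ is deficient in \emph{every} such model, including those with a linear first stage. If $Z$ is normal and $V$ is Laplace, the supremum is infinite and the rectangles are degenerate. Corollary~\ref{cor1}(ii) then gives inconsistency of spline and wavelet procedures for every bounded ratio $l_k/k$.
\end{example}

\section{Proofs}\label{sec5}

\subsection{Proof of Theorem \ref{thm1}}\label{sec51}

Define $S:V_k\to\R^n$ by $Sh=\hat Ph(\bX)$. Take a measurable singular value decomposition $Su_j=\sigma_jv_j$, $j=1,\dots,k$. Here $(u_j)$ is an orthonormal basis of $V_k$, and the $v_j$ with $\sigma_j>0$ are orthonormal vectors in the range of $\hat P$. These objects depend only on $(\bX,\bW)$.

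Give $g\in V_k$ the coordinates $y_j=\langle g-g_0,u_j\rangle$, so that $|y|=\|g-P_kg_0\|\le\|g-g_0\|$. Then
\begin{equation}\label{svd}
Q_{n,k}(g)=\text{const}+\sum_j\sigma_j^2(y_j-\hat y_j)^2,
\qquad \hat y_j=\frac{v_j^T\bY}{\sigma_j}-\langle g_0,u_j\rangle,
\end{equation}
where we set $\hat y_j=0$ if $\sigma_j=0$.

We need two lemmas. The first shows that a fixed fraction of the $\sigma_j$ are small. The second turns this into a bound on the quasi-posterior.

\begin{lemma}\label{lem1}
Let Assumptions \ref{A1}(i) and \ref{A2} hold, and let $A\times B$ be a deficient rectangle. There are constants $\epsilon,C_2>0$ and numbers $\eta_k\ge0$, with $\eta_k=O(k^{-t})$ for every $t$, such that:
\begin{enumerate}
\item[(i)] $\tau_k\le C_2\sqrt k\,\eta_k$ for all large $k$;
\item[(ii)] for all large $k_0$, with probability at least $1-2e^{-k_0}-o(1)$, for every $k\in[k_0,\bar k_n]$ at least $\epsilon k$ indices $j$ satisfy
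\begin{equation}\label{weak}
\sigma_j\le C_2\sqrt k\,(1+\sqrt n\,\eta_k).
\end{equation}
\end{enumerate}
The term $o(1)$ does not depend on $k_0$. If the sieves are local and the rectangle is degenerate, then $\eta_k=0$ for large $k$, and both the term $o(1)$ and the restriction $k\le\bar k_n$ can be dropped.
\end{lemma}

\begin{proof}
Deficiency implies $l_k\lesssim k$. It also lets us choose $\epsilon>0$ and subspaces as in Definition~\ref{def1} such that, for large $k$,
\begin{equation}\label{count}
\dim V_k(A)-\{l_k-\dim V_k'(B)\}\ge3\epsilon k .
\end{equation}
Let $\lambda_k$ be the larger of the two exponentially small factors in (\ref{profile}). For local sieves, put $\lambda_k=0$.

Fix $t$, and cut $A$ into at most $\epsilon k/t$ intervals of length $O(1/k)$. On each of them, replace $f$ by its Taylor polynomial in $x$ of degree $t-1$. This approximates $f$ on $A\times B$ by a sum of at most $\epsilon k$ products $a_i(x)b_i(w)$, with uniform error $O(k^{-t})$. For each $k$ keep the best of these approximations. Its error $\omega_k$ is $O(k^{-t})$ for every $t$. In the degenerate case use the exact representation, so that $\omega_k=0$ for large $k$. Put $\eta_k=\omega_k+\lambda_k$ and
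\[
N_k=\Bigl\{h\in V_k(A):\int_Aha_i=0\text{ for all }i\Bigr\}.
\]
For $h\in N_k$, we obtain from (\ref{profile}) and the bound on $f_W$ that
\begin{equation}\label{Kh}
\sup_B|Kh|\le C\eta_k\|h\|,\qquad \sup_{[0,1]}|Kh|\le C\sqrt k\,\|h\| .
\end{equation}

(i) Write $P_k'=P^{(1)}+P^{(2)}$, where $P^{(1)}$ projects onto $V_k'(B)$. The rank of $P^{(2)}$ is $l_k-\dim V_k'(B)$. By (\ref{count}), some unit vector $h\in N_k$ satisfies $P^{(2)}1_{B^c}Kh=0$. For this vector,
\[
P_k'Kh=P_k'1_BKh+P^{(1)}1_{B^c}Kh .
\]
Since $\|P^{(1)}1_{B^c}\|_{\op}=\|1_{B^c}P^{(1)}\|_{\op}\le\lambda_k$, the claim follows from (\ref{Kh}).

(ii) Write $\hat P=\hat P^{(1)}+\hat P^{(2)}$, where $\hat P^{(1)}$ projects onto $\{v(\bW):v\in V_k'(B)\}$. The rank of $\hat P^{(2)}$ is at most $l_k-\dim V_k'(B)$. Let $m_h=Kh/f_W=\E[h(X)\mid W=\cdot]$, and let $\Xi h=h(\bX)-m_h(\bW)$ for $h\in N_k$. Then
\begin{equation}\label{decomp}
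Sh=\hat P\Xi h+\hat P(1_Bm_h)(\bW)+\hat P^{(1)}(1_{B^c}m_h)(\bW)+\hat P^{(2)}(1_{B^c}m_h)(\bW).
\end{equation}
By (\ref{Kh}), the second term has norm at most $C\sqrt n\,\eta_k\|h\|$.

The third term vanishes for local sieves. In general we use the matrix Chernoff bound \cite[Theorem~1.1]{Tr12}. Consider a sum of independent positive semidefinite $d\times d$ matrices, each of norm at most $b$, whose mean has smallest eigenvalue $\lambda$. The bound says that the sum has smallest eigenvalue at least $\lambda/2$, except with probability at most $de^{-\lambda/(8b)}$. By (\ref{profile}) and the lower bound on $f_W$, it follows that
\[
|v(\bW)|^2\ge cn\|v\|^2\qquad\text{for all }v\in V_k'(B),
\]
except with probability $l_ke^{-cn/l_k}$. The sum of these probabilities over $k\le\bar k_n$ is $o(1)$. Outside the exceptional event, $|(1_{B^c}v)(\bW)|\le C\lambda_k|v(\bW)|$ on $V_k'(B)$. By duality and (\ref{Kh}), the third term then has norm at most $C\lambda_k\sqrt{nk}\,\|h\|$.

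For the first term, represent $\Xi$ as a matrix in an orthonormal basis of $N_k$, and condition on $\bW$. The rows $\Xi_i$ are independent and centered, and $|\Xi_i|\le C\sqrt k$ by (\ref{profile}). The variable $Z=\|\hat P\Xi\|_F$ therefore satisfies
\[
\E[Z^2\mid\bW]=\sum_i\hat P_{ii}\,\E[|\Xi_i|^2\mid\bW]\le Cl_kk\le Ck^2 .
\]
We have $Z=\max\sum_i\Lambda_i^T\Xi_i$, where the maximum is over matrices $\Lambda=\hat P\Lambda$ with rows $\Lambda_i$ and $\|\Lambda\|_F\le1$. Let $Z_i$ be the infimum of $Z$ over all values of $X_i$. If $\Lambda$ is a maximizer, then $Z-Z_i\le C\sqrt k\,|\Lambda_i|$, so $\sum_i(Z-Z_i)^2\le Ck$. By \cite[Theorem~6.7]{BLM13}, a bound $\sum_i(Z-Z_i)^2\le b$ for a function of independent variables implies $\Prob(Z>\E Z+x)\le e^{-x^2/(2b)}$. Hence $Z\le Ck$ except with probability $e^{-k}$. In that case, at most $\epsilon k$ singular values of $\hat P\Xi$ exceed $C\sqrt{k/\epsilon}$.

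Restrict $h\in N_k$ to be orthogonal to the corresponding singular vectors, and to make the fourth term of (\ref{decomp}) vanish. By (\ref{count}), this leaves a subspace of dimension at least $\epsilon k$. On it, $|Sh|\le C\sqrt k(1+\sqrt n\,\eta_k)\|h\|$. The minimax characterization of singular values gives (\ref{weak}), and a union bound over $k$ completes the proof.
\end{proof}

\begin{lemma}\label{lem2}
Let Assumption \ref{A3} hold, and fix $\epsilon,C_3>0$. There is $\zeta>0$ such that the following is true for all large $k$ and every sample. If at least $\epsilon k$ indices $j$ satisfy
\[
\sigma_j\le C_3\sqrt k\qquad\text{or}\qquad|\hat y_j|\ge R,
\]
then $\Pi_{n,k}(\|g-g_0\|\le\zeta\mid\D_n)\le2^{-k}$.
\end{lemma}

\begin{proof}
Let $\J$ be the set of these indices. Let $d$ be its size, and let $\kappa_d$ be the volume of the unit ball of $\R^d$. Regard $\R^{\J}$ as a subspace of $\R^k$, and put
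\[
O=\{z\in\R^{\J}:|z|\le R/2,\ z_j\hat y_j\ge0\text{ for all }j\in\J\}.
\]
Its volume is at least $\kappa_d(R/4)^d$.

Let $|y|\le\zeta\le R/2$ and $z\in O$. By (\ref{svd}), moving from $y$ to $y+z$ changes the log quasi-likelihood by
\[
\sum_{j\in\J}\sigma_j^2z_j(\hat y_j-y_j-z_j/2).
\]
The terms with $|\hat y_j|\ge R$ are nonnegative. The others sum to at least $-C_3^2k|z|(|y|+|z|)\ge-C_3^2R^2k$. Together with Assumption~\ref{A3}, this shows that the quasi-posterior density $\varpi$ satisfies $\varpi(y)\le e^{Ck}\varpi(y+z)$, with $C$ independent of $\zeta$. Integrating over $y$ and $z$ gives
\[
\kappa_d(R/4)^d\int_{|y|\le\zeta}\varpi(y)\,dy
\le e^{Ck}\int\varpi(y')\int_O1(|y'-z|\le\zeta)\,dz\,dy'
\le e^{Ck}\kappa_d\zeta^d .
\]
The mass of $\{|y|\le\zeta\}$ is thus at most $e^{Ck}(4\zeta/R)^d$. Since $d\ge\epsilon k$, this is at most $2^{-k}$ for small $\zeta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm1}]
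The claims on $\tau_k$ follow from Lemma~\ref{lem1}(i). In both ranges of $k$ in the theorem, $\sqrt n\,\eta_k\le1$ for large $n$. So, with probability tending to one, for every $k$ in the range there is a set $\J$ of $d\ge\epsilon k$ indices with $\sigma_j\le2C_2\sqrt k$. This event depends only on $(\bX,\bW)$. On it, Lemma~\ref{lem2} gives the second inequality in (\ref{fail}).

For the first inequality, condition on $(\bX,\bW)$ in this event. If some $\sigma_j$ is zero, the minimizer is not unique and there is nothing to prove. Otherwise $\hat g_k$ has coordinates $\hat y$, and $\|\hat g_k-g_0\|\le\zeta$ implies
\begin{equation}\label{ball}
\sum_{j\in\J}\bigl(v_j^T\bY-\sigma_j\langle g_0,u_j\rangle\bigr)^2\le4C_2^2k\zeta^2 .
\end{equation}
We use a theorem of Rudelson and Vershynin \cite[Theorem~1.1]{RV15}. If a random vector has independent coordinates with densities bounded by $C_1$, then its orthogonal projection on any $d$-dimensional subspace has a density bounded by $(CC_1)^d$, where $C$ is absolute. The ball in (\ref{ball}) has volume at most $(8\pi eC_2^2\zeta^2k/d)^{d/2}$. Hence (\ref{ball}) has conditional probability at most $(C\zeta)^d$, which is at most $e^{-k}$ for small $\zeta$. The sum of $e^{-k}$ over the range of $k$ tends to zero.
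\end{proof}

\subsection{Proof of Theorem \ref{thm2}}\label{sec52}

Put $a=3+2a_0(1+\gamma)$ and $\delta=1/(8a)$. Theorem~\ref{thm1}(i) deals with $n^\delta\le k\le\bar k_n$. For $k\le n^\delta$, we show that the numerators $v_j^T\bY$ in (\ref{svd}) are much larger than the small denominators $\sigma_j$. Throughout, $k_0$ is a large constant.

\emph{Step 1 (the population numerators).} Let $0\ne v\in V_k'$. Put $F=K^*v$ and $F_i=\langle F,e_i\rangle$. We have $\sum_i(1+i)^2F_i^2\le C\|F\|_{H^1}^2$. By Jensen's inequality and (\ref{M}),
\[
\sum_i(1+i)^{-2\gamma}F_i^2\ge c\|F\|^2\bigl(\|F\|/\|F\|_{H^1}\bigr)^{2\gamma}\ge ck^{-2a_0(1+2\gamma)}\|v\|^2 .
\]
Under $\Gamma$, the variable $\langle F,g_0\rangle$ is normal with variance proportional to the left side. Hence
\begin{equation}\label{anti}
\Gamma\{g_0:|\langle v,Kg_0\rangle|<k^{-a}\|v\|\}\le Ck^{-3}.
\end{equation}

For $\sigma_j>0$, write $v_j=n^{-1/2}\tilde v_j(\bW)$, with $\tilde v_j\in V_k'$ of minimal norm. Let $\theta_n(g_0,k_0)$ be the probability that
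\begin{equation}\label{good}
|\langle\tilde v_j,Kg_0\rangle|\ge k^{-a}\|\tilde v_j\|
\end{equation}
is false for some $k\ge k_0$ and some $j$ with $\sigma_j>0$. The $\tilde v_j$ are functions of $(\bX,\bW)$, whose law does not involve $g_0$. So (\ref{anti}) and Fubini's theorem give
\[
\int\theta_n(g_0,k_0)\,\Gamma(dg_0)\le C\sum_{k\ge k_0}k^{-2}\le C/k_0 .
\]
By Fatou's lemma and monotonicity in $k_0$, for $\Gamma$-almost every $g_0$,
\begin{equation}\label{fatou}
\lim_{k_0\to\infty}\liminf_{n\to\infty}\theta_n(g_0,k_0)=0 .
\end{equation}
Also, $\Gamma$-almost every $g_0$ lies in no $V_k$. Fix a $g_0$ with both properties. Neither of them involves the error distribution or the prior.

\emph{Step 2 (the sample numerators).} By (\ref{M}), the squares of an orthonormal basis of $V_k'$ sum to at most $k^{2a_0}$ at every point. Therefore
\[
\E\sup_{v\in V_k',\,\|v\|=1}\bigl|\En[v(W)Y]-\langle v,Kg_0\rangle\bigr|^2\le k^{2a_0}\E[Y^2]/n .
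\]
By Markov's inequality, except with probability $O(n^{(2a_0+1)\delta-1/2})=o(1)$,
\begin{equation}\label{num}
|\En[v(W)Y]-\langle v,Kg_0\rangle|\le n^{-1/4}\|v\|\qquad\text{for all }v\in V_k',\ k_0\le k\le n^\delta .
\end{equation}

Suppose that (\ref{good}), (\ref{num}) and the conclusion of Lemma~\ref{lem1}(ii) hold, and let $k_0\le k\le n^\delta$. Then $n^{-1/4}\le k^{-2a}$. Since $\En[\tilde v_j^2(W)]=1$, condition (\ref{M}) gives $\|\tilde v_j\|\ge k^{-a_0}$. Thus, whenever $\sigma_j>0$,
\[
|v_j^T\bY|=\sqrt n\,|\En[\tilde v_j(W)Y]|\ge\sqrt n\,(k^{-a}-k^{-2a})k^{-a_0}\ge\sqrt n\,k^{-2a}.
\]
On the other hand, at least $\epsilon k$ indices satisfy
\[
\sigma_j\le C_2\sqrt{nk}\,(k^{-4a}+\eta_k)\le\sqrt n\,k^{-3a}.
\]
For each of them, either $\sigma_j=0$ or $|\hat y_j|\ge k^a-\|g_0\|\ge R$. Consequently $\|\hat g_k-g_0\|\ge R$, and Lemma~\ref{lem2} applies. So $k$ fails at some fixed radius $\zeta>0$.

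\emph{Step 3 (conclusion).} If $\zeta<\min_{k<k_0}\|g_0-P_kg_0\|$, every $k<k_0$ fails at radius $\zeta$. For all small enough $\zeta$, the limit superior of the probability in the theorem is therefore at least
\[
1-2e^{-k_0}-\liminf_{n\to\infty}\theta_n(g_0,k_0).
\]
Let $k_0\to\infty$ and use (\ref{fatou}). \qed

\subsection{Proof of Theorem \ref{thm3}}\label{sec53}

We first record the mapping properties of $K$ and a uniqueness lemma for splines. Put $I=\nu([0,1])$ and $\alpha(x)=(r-1)!\,f_1(x,\nu(x))$.

\begin{lemma}\label{lem3}
Let Assumption \ref{A4} hold.
\begin{enumerate}
\item[(i)] The operators $K$ and $K^*$ are bounded from $L_2$ to $H^r$. There is a compact operator $T$ on $L_2$ such that, for all $h,\beta\in L_2$,
\begin{equation}\label{deriv}
\langle(Kh)^{(r)},\beta\rangle=\int_0^1\alpha(x)h(x)\beta(\nu(x))\,dx+\langle Th,\beta\rangle .
\end{equation}
\item[(ii)] If $\lambda\ge1$ and $\|h\|_{H^1}\le\lambda\|h\|$, then $\|Kh\|\ge c\lambda^{-r}\|h\|$.
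\item[(iii)] If $\nu$ is onto and $K^*$ is injective, then (ii) also holds for $K^*$.
\end{enumerate}
\end{lemma}

\begin{proof}
The derivatives of $w\mapsto f(x,w)$ of order less than $r$ are bounded. Its distributional derivative of order $r$ is the sum of a point mass $\alpha(x)$ at $\nu(x)$ and a function that is smooth up to the curve on each side. Derivatives in $x$ have the same structure. Hence
\[
(Kh)^{(r)}=1_I\cdot\Bigl(\frac{\alpha h}{|\nu'|}\Bigr)\circ\nu^{-1}+Th,
\qquad
(K^*v)^{(r)}=(-\nu')^r\alpha\cdot(v\circ\nu)+\tilde Tv,
\]
where the kernels of $T$ and $\tilde T$ are smooth up to the curve on each side. These two operators are Hilbert--Schmidt. One more differentiation shows that they are bounded from $L_2$ to $H^1$. This proves (i), and it also gives
\begin{equation}\label{two}
\|h\|\le C\|Kh\|_{H^r(I)}+C\|Th\|,\qquad \|Kh\|_{H^{r+1}(I)}\le C\|h\|_{H^1}.
\end{equation}

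We claim that $\|h\|\le C(\|Kh\|_{H^r(I)}+\|Kh\|)$. Otherwise the sum in parentheses tends to zero along a weakly convergent sequence of unit vectors. The weak limit is zero because $K$ is injective. So $Th\to0$ along the sequence, which contradicts (\ref{two}).

Now apply to $F=Kh$ the interpolation inequality
\[
\|F\|_{H^r(I)}\le t\|F\|_{H^{r+1}(I)}+Ct^{-r}\|F\|,\qquad 0<t\le1 .
\]
By the claim and (\ref{two}), $\|h\|\le Ct\lambda\|h\|+Ct^{-r}\|Kh\|$. Taking $t=c/\lambda$ with $c$ small proves (ii). If $\nu$ is onto, then (\ref{two}) holds for $K^*$ and $\tilde T$, and the same argument proves (iii).
\end{proof}

\begin{lemma}\label{lem4}
Let $h$ be a spline of order $m$ on $[0,L]$ with simple knots at the integers. Let $\mathcal Z\subset(0,L)$ be a finite set that meets every interval $(i-1,i)$, $1\le i\le L$, and has at least $L+m+M-1$ points. If $h$ is orthogonal to every B-spline of order $M$ whose knots are $M+1$ consecutive points of $\mathcal Z$, then $h=0$.
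\end{lemma}

\begin{proof}
Let $H$ be an $M$-fold antiderivative of $h$. It is a spline of order $d=m+M$ with simple integer knots. The integral of $h$ against a B-spline of order $M$ is a positive multiple of the divided difference of $H$ at the knots of that B-spline. So all divided differences of $H$ on $M+1$ consecutive points of $\mathcal Z$ vanish. After subtracting a polynomial of degree less than $M$, we may assume that $H=0$ on $\mathcal Z$.

On $[0,L]$, the function $H$ is a linear combination of the cardinal B-splines $b_1,\dots,b_{L+d-1}$, where $b_i$ is positive exactly on $(i-d,i)$. The Schoenberg--Whitney theorem \cite[Chapter~XIII]{dB01} states that, for increasing points $z_1,\dots,z_{L+d-1}$, the matrix $(b_i(z_j))$ is invertible if and only if $b_i(z_i)\ne0$ for all $i$.

Choose one point of $\mathcal Z$ in each interval $(i-1,i)$ and $d-1$ further points of $\mathcal Z$, and arrange them in increasing order. For $i\le L$, the interval $(0,i)$ contains at least $i$ chosen points, so $z_i<i$. For $i>d$, the interval $(0,i-d]$ contains at most $i-1$ chosen points, so $z_i>i-d$. In the remaining cases these inequalities follow from $0<z_i<L$. Hence $H=0$, and so $h=0$.
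\end{proof}

\begin{proof}[Proof of Theorem \ref{thm3}]
We use the standard inequalities for splines and wavelets. On $V_k$ we have $\|h\|_{H^1}\le Ck\|h\|$ and $\|h\|_\infty\le C\sqrt k\|h\|$. Also $\|F-P_kF\|\le Ck^{-t}\|F\|_{H^t}$ for $t=r$ and $t=s$. The same inequalities hold for $V_k'$ with $l=l_k$ in place of $k$.

\emph{Step 1 (stability, and large ratios).} By Lemma~\ref{lem3}(i),
\[
\|K-KP_k\|_{\op}=\|K^*-P_kK^*\|_{\op}\le Ck^{-r}.
\]
This is the second inequality in (\ref{highlevel}). By Lemma~\ref{lem3}(i)--(ii), for $h\in V_k$,
\[
\|P_k'Kh\|\ge\|Kh\|-Cl^{-r}\|Kh\|_{H^r}\ge(ck^{-r}-Cl^{-r})\|h\| .
\]
So $\tau_k\ge ck^{-r}$ whenever $l/k$ exceeds a certain constant. This proves (\ref{highlevel}) in case (b). In case (a), it remains to treat those $k$ for which $l/k$ is below that constant. We do so in Steps 2 and 3.

\emph{Step 2 (a local inequality).} Let $m$ and $m'$ be the orders of $V_k$ and $V_k'$, and put $M=m'+r$. Let $\beta_j$ be the B-splines of order $M$ on $M+1$ consecutive distinct knots of $V_k'$, normalized by $\|\beta_j\|=1$. Put
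\[
\ell_j(h)=\int_0^1\alpha(x)h(x)\beta_j(\nu(x))\,dx .
\]
Choose $\Delta<1$ such that $\rho_*k/l\le\Delta$ for large $k$, and then an integer $L$ with $L/\Delta\ge L+m+M$. We claim that, for all large $k$, every union $E$ of $L$ consecutive cells of $V_k$, and every $h\in V_k$,
\begin{equation}\label{local}
\int_Eh^2\le C\sum_{j:\ \operatorname{supp}\beta_j\subset\nu(E)}\ell_j(h)^2 .
\end{equation}

Suppose not. Then, along a sequence $k\to\infty$, there are $E_k$ and $h_k$ for which the left side is one and the sum tends to zero. Map $E_k$ affinely onto $[0,L]$. After passing to a subsequence, $E_k$ shrinks to a point $x_0$ and $l/k$ has a finite limit $\rho$. The rescaled knots of $V_k$ converge to $0,1,\dots,L$. Along a further subsequence, the preimages under $\nu$ of the knots of $V_k'$ converge, after rescaling, to an arithmetic progression. By (\ref{rhokink}), its step is
\[
\frac{p(x_0)}{\rho\,q(\nu(x_0))\,|\nu'(x_0)|}\le\Delta .
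\]
Let $\mathcal Z$ be the part of this progression in $(0,L)$. It meets every interval $(i-1,i)$ and has at least $L/\Delta-1$ points.

The truncated power basis depends continuously on the knots. So, along a subsequence, the rescaled functions $k^{-1/2}h_k$ converge in $L_2[0,L]$ to a nonzero spline $h$ of order $m$ with integer knots. The function $\alpha$ is continuous and nonzero, and $\nu$ is asymptotically affine on $E_k$. Therefore each B-spline of order $M$ on consecutive points of $\mathcal Z$ is, up to a nonzero factor, the uniform limit of rescaled functions $k^{-1/2}\alpha\cdot(\beta_j\circ\nu)$ with $\operatorname{supp}\beta_j\subset\nu(E_k)$. It follows that $h$ is orthogonal to all these B-splines. This contradicts Lemma~\ref{lem4}, and (\ref{local}) is proved.

Each $j$ occurs in (\ref{local}) for at most $L$ sets $E$. Summing over $E$ gives
\begin{equation}\label{global}
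\|h\|^2\le C\sum_j\ell_j(h)^2\qquad\text{for all }h\in V_k .
\end{equation}

\emph{Step 3 (the lower bound on $\tau_k$).} The function $\beta_j^{(r)}$ belongs to $V_k'$, and the derivatives of $\beta_j$ of lower order vanish at $0$ and $1$. Integrating by parts in (\ref{deriv}), we get
\[
\ell_j(h)=(-1)^r\langle P_k'Kh,\beta_j^{(r)}\rangle-\langle Th,\beta_j\rangle .
\]
The supports of the $\beta_j$ have bounded overlap, and $\|\beta_j^{(r)}\|\le Cl^r\le Ck^r$. So (\ref{global}) gives
\begin{equation}\label{garding}
\|h\|\le Ck^r\|P_k'Kh\|+C\|Th\|\qquad\text{for all }h\in V_k .
\end{equation}
Suppose that $k^r\|P_k'Kh_k\|\to0$ along a sequence of unit vectors $h_k\in V_k$ with $k\to\infty$. We may assume that $h_k$ converges weakly to some $h$. Since $K$ is compact and $P_k'$ converges strongly to the identity, $Kh=0$. Hence $h=0$ and $Th_k\to0$, which contradicts (\ref{garding}). This completes the proof of (\ref{highlevel}).

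\emph{Step 4 (the estimator).} Now let $k=k_n$, so that $\sqrt n\sim k^{r+s+1/2}$ and $\varepsilon_n\sim k^{-s}$. Let $\psi$ be a vector of orthonormal basis functions of $V_k$. Let $\varphi$ be a vector of basis functions of $V_k'$ with $\E[\varphi(W)\varphi(W)^T]=I_l$. Define
\begin{align*}
\Phi&=\E[\varphi(W)\psi(X)^T], & \hat G&=\En[\varphi(W)\varphi(W)^T],\\
\hat\Psi&=\hat G^{-1/2}\En[\varphi(W)\psi(X)^T], & \hat e&=\En[\varphi(W)\{Y-P_kg_0(X)\}].
\end{align*}
The singular values of $\Phi$ lie in $[ck^{-r},C]$ by (\ref{highlevel}). Second moments of Frobenius norms give
\[
\|\hat G-I_l\|_{\op}+\|\hat\Psi-\Phi\|_{\op}=O_P(l/\sqrt n)=O_P(\delta_nk^{-r}),
\qquad \delta_n=k^{1/2-s}\log k .
\]
Since $s>1/2$, with probability tending to one $\hat G$ is invertible and the singular values of $\hat\Psi$ also lie in an interval $[ck^{-r},C]$. For $g=P_kg_0+\psi^Ty$ we then have
\[
Q_{n,k}(g)=\text{const}+n|\hat\Psi(y-\hat y)|^2,\qquad \hat y=\hat\Psi^+\hat G^{-1/2}\hat e .
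\]
For matrices of full column rank, Wedin's inequality \cite{We73} states that
\[
\|\hat\Psi^+-\Phi^+\|_{\op}\le2\|\hat\Psi^+\|_{\op}\|\Phi^+\|_{\op}\|\hat\Psi-\Phi\|_{\op}.
\]
Therefore $\|\hat\Psi^+\hat G^{-1/2}-\Phi^+\|_{\op}=O_P(\delta_nk^r)$.

By (\ref{highlevel}), $|\E\hat e|\le Ck^{-r-s}$. The density $f$ is bounded, so $\E[\{Y-P_kg_0(X)\}^2\mid W]\le C$, and the covariance matrix of $\hat e$ is at most $(C/n)I_l$. As $\Phi^+$ has rank $k$,
\[
|\Phi^+\hat e|=O_P\bigl(k^{-s}+k^r\sqrt{k/n}\bigr)=O_P(\varepsilon_n),
\qquad
k^r|\hat e|=O_P\bigl(\varepsilon_n\sqrt{\log k}\bigr).
\]
Because $\delta_n\sqrt{\log k}\to0$, we conclude that $|\hat y|=O_P(\varepsilon_n)$. Together with $\|g_0-P_kg_0\|\lesssim\varepsilon_n$, this proves the claim on $\hat g_k$.

\emph{Step 5 (the quasi-posterior).} We may assume that $M_n\varepsilon_n\to0$. Work on the event where the bounds on $\hat\Psi$ hold and $|\hat y|\le M_n\varepsilon_n/4$. Its probability tends to one. Let $\mathcal L(y)=\exp\{-n|\hat\Psi(y-\hat y)|^2/2\}$ and $Z=\int\mathcal L$, so that $Z\ge(c/n)^{k/2}$. Since $nk^{-2r}\varepsilon_n^2\sim k$, the normal law with density $\mathcal L/Z$ gives the set $\{|y|>M_n\varepsilon_n/2\}$ probability at most
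\[
\Prob(\chi_k^2>cM_n^2k)\le2^{k/2}e^{-cM_n^2k/4}.
\]
In particular, for large $n$ the normalizing constant $\int\mathcal L\pi_k$ is at least $(Z/2)\inf_{|y|\le R}\pi_k$. By Assumption~\ref{A3}, the quasi-posterior mass of $\{M_n\varepsilon_n/2<|y|\le R\}$ is at most
\[
2e^{C_1k}2^{k/2}e^{-cM_n^2k/4}\to0 .
\]
On $\{|y|>R\}$ we have $\mathcal L\le\exp(-cnk^{-2r})\le\exp(-ck^{1+2s})$. The mass of this set is therefore at most
\[
2\exp(-ck^{1+2s}+C_1k^2+Ck\log n)\to0 .
\]
Finally, $\|g-g_0\|\le|y|+C\varepsilon_n$, which completes the proof.
\end{proof}

\subsection{Proofs of Propositions \ref{prop1} and \ref{prop2}}\label{sec54}

\begin{proof}[Proof of Proposition \ref{prop1}]
For splines and wavelets, let $V(A)$ be spanned by the B-splines or scaling functions supported in $A$. Their number is $p(A)d+O(1)$, and $\|h\|_\infty\le C\sqrt d\|h\|$ holds on the whole space.

The other two sieves consist of the even trigonometric polynomials of degree less than $d$ in a variable $\theta\in[0,\pi]$. Here $x=\theta/\pi$ for cosines and $x=\sin^2(\theta/2)$ for polynomials. In both cases the asserted profile is the image of the uniform law of $\theta$. Fix a small $\epsilon>0$, let $N=\lfloor(1-\epsilon)d\rfloor$ and $\theta_i=2\pi i/(2N+1)$, and put
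\[
\chi(\theta)=\frac{\sin((N+1/2)\theta)}{(2N+1)\sin(\theta/2)}\,\cos^{2(d-1-N)}(\theta/2),
\qquad h_i(\theta)=\chi(\theta-\theta_i)+\chi(\theta+\theta_i).
\]
The $h_i$ belong to the sieve, and $h_i(\theta_j)=1(i=j)$ for $1\le i,j\le N$. Let $V(A)$ be spanned by those $h_i$ for which $[\theta_i-\epsilon,\theta_i+\epsilon]$ corresponds to a subset of $A$. Their number is at least $(p(A)-C\epsilon)d$ for large $d$, where $C$ depends only on $A$.

The coefficients of $h\in V(A)$ in this basis are values of $h$, so they are at most $Cd\|h\|$ in absolute value. Off $A$, each $|h_i|$ is at most $2\cos^{2(d-1-N)}(\epsilon/2)$. This gives the second bound in (\ref{profile}). The first holds because the orthonormal cosines and Legendre polynomials are uniformly bounded on compact subsets of $(0,1)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop2}]
(i) For closed $A_0$, let $\Sigma(A_0)$ be the closed set of $w$ such that $(x,w)\in\Sigma$ for some $x\in A_0$. By Strassen's theorem \cite[Theorem~11]{St65}, the set $\Sigma$ carries a probability measure with marginals $p$ and $q$ if $p(A_0)\le q(\Sigma(A_0))$ for all closed $A_0$. So some closed $A_0$ has $p(A_0)>q(\Sigma(A_0))$.

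Choose an elementary $B$ disjoint from $\Sigma(A_0)$ with $p(A_0)>1-q(B)$. The compact set $A_0\times B$ is at a positive distance from $\Sigma$. Cover $A_0$ by finitely many short intervals, and remove small neighborhoods of $0$ and $1$. This gives a smooth rectangle $A\times B$ with $p(A)>1-q(B)$.

(ii) Let $\rho$ be the right side of (\ref{rhokink}). If $A\times B$ is smooth and $x$ is interior to $A$, then $\nu(x)\notin B$. Hence
\[
1-q(B)\ge\int_Aq(\nu(x))|\nu'(x)|\,dx\ge p(A)/\rho,
\]
and so $\rho_*\le\rho$. Conversely, let $A\subset(0,1)$ be a closed interval. Every elementary $B$ disjoint from $\nu(A)$ gives a smooth rectangle, so $\rho_*\ge p(A)/q(\nu(A))$. Shrinking $A$ to an arbitrary point of $(0,1)$ gives $\rho_*\ge\rho$.
\end{proof}

\section{Discussion}\label{sec6}

When the dimension is the only regularization, the ratio of instruments to regressors can decide between the minimax rate and inconsistency. The critical ratio depends on the unknown density and has no universal bound. Theorem~\ref{thm3} shows that it need not be estimated in the designs of Assumption~\ref{A4}, since a slowly diverging ratio costs nothing in rate. For the wavelet quasi-posterior at resolution level $J$, it is enough to estimate the conditional moment at level $J+\lceil\log_2J\rceil$.

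\subsection{Scope of the results}

Necessity of the local order condition is proved for general densities and all the sieves of Proposition~\ref{prop1}. Sufficiency at the exact threshold is proved only for splines under Assumption~\ref{A4}, and we make no claim when $l_k/k\to\rho_*$. The inconsistency in Theorem~\ref{thm2} is obtained along a subsequence of sample sizes, whereas Corollary~\ref{cor1} holds along the full sequence. Our knots are nonrandom, so knots at sample quantiles are not formally covered.

Some restriction on the design is needed for sufficiency. Let $f(x,w)\propto e^{-|x-\mu(w)|}$ with the tent map $\mu(w)=1-|2w-1|$, and use equally spaced splines. Then $\rho_*=1$, because $\mu$ preserves Lebesgue measure. But every $Kh$ is symmetric about $1/2$, so $P_k'K$ has rank at most $(l_k+1)/2$. Hence $\tau_k=0$ whenever $l_k<2k-1$.

\subsection{Directions of future research}

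The last example suggests that the threshold for a first stage with several branches depends on how the instrument grids of the branches interlace. We do not know its exact value. A similar question arises with several regressors, where a count of volumes does not account for the orientation of the two tensor grids. It would also be useful to know how the constant in the risk grows as $l/k$ decreases to $\rho_*$, since this would guide the choice of $l$ at moderate sample sizes.

\end{document}
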